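# Spin the Wheel! What do randomised positions do to Rotary Positional Encodings?

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomised positional encodings replace the positions $1,\dots,n$ by a sorted random sample of labels. Barbero et al. (2025) suggested that this makes a Transformer approximately invariant to distance. They conjectured that a model with Rotary Positional Encodings (RoPE) then does best by using its very lowest frequencies. We prove a sharp form of the invariance and show that the conjecture fails on two tasks.

Consider any encoding and any Transformer of depth $D$ whose Lipschitz constants and number of heads per layer are at most $K$, where $K\ge4\ln n$. Once $\sqrt r\gg K^{O(D)}$, the model resolves a distance $r$ in i.i.d. text only to order $\sqrt r$. In particular, it cannot copy a prescribed bit from deep inside a random string. For real-valued labels we find the exact limiting accuracy of distance discrimination. One rotary plane attains it, while models confined to slow frequencies stay at chance.

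We then solve the training problem for a purely positional previous-token head with real-valued labels and unrestricted frequencies, in the limit of long context and weak weight decay. Every near-optimal head learns an exponential decay. Exactly half of its frequency usage follows a Cauchy law at the scale of the token density, and the other half lies at much higher frequencies. On sequences $\kappa$ times longer, its loss grows by the factor $\kappa^2/(2\kappa-1)$.

## 1 Introduction

RoPE (Su et al., 2024) encodes position by rotating two-dimensional chunks of the queries and keys at different speeds. Barbero et al. (2025) found that a trained model gives these speeds different jobs. Fast rotations build heads that attend to an exact offset, and slow rotations appear to carry content. They also showed that RoPE need not make attention decay with distance.

A simple way to improve length generalisation is to assign the tokens random increasing labels from a large range (Ruoss et al., 2023). The original explanation is coverage: short training sequences then contain the distances that occur in long ones. Barbero et al. (2025, Appendix B.3) proposed another. The correct answer does not depend on the sampled labels, so the model should become approximately invariant to distance. Under RoPE, they argued, it should therefore move to the very lowest frequencies. They left this untested.

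Neither half of the proposal is obvious. A deep model sees every token, so it might count the tokens and recover exact distances whatever the labels are. A model that needs word order must also retain some sensitivity to distance. The questions are how much survives and which frequencies carry it.

**Contributions.** We answer both questions in the following settings.

- In Section 3, we prove the invariance for Transformers with bounded Lipschitz constants, of any width and with any encoding. Across a stretch of $r$ i.i.d. tokens, the expected output depends on distance only through the noisy labels, up to an error $K^{O(D)}/\sqrt r$. Copying a bit from the middle of $n$ random bits therefore needs depth $\Omega(\log n/\log K)$, and this order is attained.
- In Section 4, for real-valued labels and $K^{O(D)}\ll\sqrt r$, we find the optimal accuracy for telling two distances apart. A single rotary plane attains it. Frequencies that turn by at most a radian across the gap give no advantage.
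- In Section 5, we determine the limiting loss, attention profile and spectrum of every near-optimal positional previous-token head, under real-valued labels and weak weight decay. The very lowest frequencies receive a vanishing share of the usage.
- In Section 5.1, we bound the loss of any first-layer previous-token head on longer i.i.d. sequences. For the near-optimal heads we compute it exactly.

## 2 Background

Token $i$ carries a position label $P_i$, which is ordinarily $i$. A head turns logits $a_{i,j}$ into attention coefficients $\alpha_{i,j}$ by a softmax over the visible tokens $j$. With RoPE,

$$a_{i,j}=\sum_{k=1}^{d/2}\big(\mathbf q_i^{(k)}\big)^\top\rho\big(g_k(P_j-P_i)\big)\,\mathbf k_j^{(k)}.$$

Here $\rho$ is a planar rotation and $\mathbf q^{(k)},\mathbf k^{(k)}\in\mathbb R^2$. The standard schedule is $g_k=\theta^{-2(k-1)/d}$. Following the norm-based analysis of Barbero et al., we call $\|\mathbf q^{(k)}\|\,\|\mathbf k^{(k)}\|$ the *usage* of frequency $g_k$.

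With ordinary positions, their construction makes exact addressing cheap. The logit

$$A\sum_{k=0}^{\lceil\log_2n\rceil}\cos\big(2^{-k}(i-j-r)\big)$$

is larger at offset $r$ than at any other offset by at least $A/9$. Indeed, at any other offset one of the angles has magnitude in $[1/2,1]$. The attention error is therefore at most $ne^{-A/9}$.

### 2.1 Randomised positions

The labels $P_1<\dots<P_n$ are drawn independently of the text, both in training and in evaluation. We consider two schemes.

- **Integer labels** form a uniform $n$-subset of $\{1,\dots,L\}$, as in Ruoss et al. (2023). We assume $L\ge4n$.
- **Real labels** are $n$ sorted independent uniform points of $[0,L]$.

We write $\lambda=L/n$ for the typical spacing.

**Definition 2.1.** A Transformer of depth $D\ge1$ is *$K$-regular* if it has the following form.

1. States lie in the unit ball of a normed space of any finite dimension. The initial state $h_i$ is any function of the token and its label.
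2. Each layer has at most $K$ heads. The mask of a head depends only on $(P_i,P_j)$ and lets each token see itself. Its logit $a(h_i,h_j,P_i,P_j)$ is $K$-Lipschitz in each state. Its output is $o_i=\sum_j\alpha_{i,j}h_j$.
3. The next state is a function of $h_i$ and the head outputs at $i$, and is $K$-Lipschitz in each argument.
4. The output $y\in[-1,1]$ is a $K$-Lipschitz function of the final state of a designated token.

All maps are measurable. For inputs of length $n\ge2$ we assume $K\ge4\ln n$.

The dependence on the labels is unrestricted, so the definition covers absolute encodings, relative biases and RoPE, with or without a causal mask. Value projections and MLPs belong to item 3. For a standard pre-norm model with stabiliser $\epsilon>0$, one can take $K$ polynomial in the weight norms, width, number of heads, depth, $1/\epsilon$ and $\ln n$. Throughout, $C$ denotes a sufficiently large absolute constant.

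### 2.2 Related works

The closest works are Ruoss et al. (2023) and Barbero et al. (2025). Shimizu et al. (2026) study random real-valued positions experimentally. Golowich et al. (2025) prove length generalisation guarantees under sparsity assumptions on the task. For ordinary positions, RoPE's frequencies have been related to positional and symbolic behaviour (Urrutia et al., 2025), to fixed-offset heads (Cheng et al., 2026), and to positional scales in the data (Wu et al., 2026). Jerad et al. (2026) analyse its expressivity at fixed precision. We know of no earlier work that determines the resolution or the optimal spectrum under random labels.

Hahn (2020) and Hahn and Rofin (2024) bound the sensitivity of softmax Transformers, with constants exponential in the size of the logits. We need polynomial dependence on $K$, and prove such a bound as a tool. It is an analogue of the circuit bound of Boppana (1997), and its proof adapts the switching lemma of Håstad (1986) in the encoding form due to Razborov (1995). The idea of using circuit bounds to compare random structures of adjacent sizes comes from Shelah (1996) and Boppana and Spencer (1997).

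## 3 How much distance survives randomisation?

Fix nonempty strings $u_0,\dots,u_k$, which we call *landmarks*, and a distribution $\mu$ on tokens. The distribution may be a point mass. Consider the input

$$u_0\,Z_1\,u_1\,Z_2\cdots Z_k\,u_k,$$

where $Z_j$ consists of $t_j\ge1$ independent draws from $\mu$. The output is read at a fixed landmark token. Let $P_u$ be the vector of labels received by the landmark tokens.

**Theorem 3.1 (Distance is seen only through the labels).** *Fix a $K$-regular Transformer of depth $D$, the landmarks, $\mu$, the length $n$, and either label scheme. There is one function $\varphi$ with values in $[-1,1]$ such that, for all $t_1,\dots,t_k\ge1$ giving total length $n$,*

$$\big|\mathbb E\,y-\mathbb E\,\varphi(P_u)\big|\le K^{CD}\sum_{j=1}^k t_j^{-1/2}.$$

The function $\varphi$ is not told the true distances. Although the model has access to every intervening token, it behaves like an observer who sees only the labels of the landmarks. Two tokens $r$ apart have labels about $\lambda(r\pm\sqrt r)$ apart. To correct this noise, the model would have to count to relative precision $r^{-1/2}$. We show that it can count only to relative precision $K^{-O(D)}$. The proofs for this section are in Appendices A.1 and A.2.

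**Corollary 3.2 (Exact addressing is lost).** *Let the input be $u\,x_1\cdots x_m\,v$, where $u,v$ are fixed nonempty strings and the $x_j$ are independent uniform signs. Read the output in $v$, and put $r=\min(j,m+1-j)$. Under either label scheme, every $K$-regular Transformer of depth $D$ satisfies*

$$|\mathbb E[y\,x_j]|\le Cr^{-1/6}+K^{CD}r^{-1/2}.$$

For example, suppose that the model must duplicate or reverse a random string onto a row of blank tokens. At fixed depth and with $K=m^{o(1)}$, its average correlation with the correct bits tends to zero. This holds at the training length itself, however the model was trained.

The dependence on depth is of the right order. The construction amplifies the signal $1/i$ used by Kazemnejad et al. (2023).

**Proposition 3.3.** *In the setting of Corollary 3.2, suppose that $u$ begins with a unique BOS token. For every $j$ and every $K\ge4\ln n$, some causal $K$-regular Transformer of depth $2+\lceil2\ln n/\ln K\rceil$ has $yx_j\ge1-2n^{-3}$ on every input.*

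> **Summary of the Section:** *Across long i.i.d. stretches, a shallow regular model knows distance only through the random labels. Exact addressing, which needs one RoPE head with ordinary positions, now needs depth of order $\log n/\log K$.*

## 4 Are the lowest frequencies enough?

We now measure what remains. The input has length $n$, starts with BOS and ends with a query token. It contains one distinguished needle token, and all other tokens are i.i.d. filler. The needle is at distance $r$ or $r+s$ from the query, with equal probability. The model answers "$r$" with probability $(1+y)/2$. Write $\Phi$ for the standard normal distribution function and $\sigma=\sqrt{r(n-r)/n}$.

**Theorem 4.1 (The square-root law).** *Use real labels. Let $r\to\infty$ with $r\le n/2$ and $s/\sigma\to z\in(0,\infty)$.*

1. *If $K^{CD}=o(\sqrt r)$, every $K$-regular Transformer of depth $D$ has accuracy at most $\Phi(z/2)+o(1)$.*
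2. *One RoPE head with the single frequency $1/(\lambda\sigma\ln n)$ and $K=O(\ln^3n)$ has accuracy $\Phi(z/2)+o(1)$.*
3. *Suppose that the labels enter a $K$-regular Transformer only through the causal mask and RoPE. Suppose also that every head satisfies $\sum_kg_k\|\mathbf q^{(k)}\|\,\|\mathbf k^{(k)}\|\le K\omega$ for all states. Then, for large $r$, its accuracy is at most*

$$\frac12+K^{CD}s\Big(\frac1r+\lambda\omega\Big).$$

The proof is in Appendix A.3. To compare the three parts, take fixed depth, polylogarithmic $K$, and $r$ at least a fixed power of $n$. Parts 1 and 2 then say that no encoding and no amount of width improves on a single rotary plane.

Part 3 applies when all frequencies are at most $\omega$ and the total usage is at most $K$. A frequency that turns by one radian across the gap is of order $1/(\lambda r)$, and a model confined to such frequencies stays at chance. A constant advantage requires $\omega$ to be larger by a factor $r^{1/2-o(1)}$.

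> **Summary of the Section:** *For shallow regular models with real labels, the resolution at distance $r$ is of order $\sqrt r$. Reaching it with RoPE requires frequencies that turn about $\sqrt r$ times between the needle and the query.*

## 5 Which frequencies does an optimal head use?

Random labels preserve order, so the previous token can still be identified. We study the purely positional head of Barbero et al., in which all tokens share one query $\mathbf q$ and one key $\mathbf k$. Its logit is $f(P_i-P_j)$, where

$$f(x)=\operatorname{Re}\sum_kc_ke^{\mathrm ig_kx},\qquad |c_k|=\|\mathbf q^{(k)}\|\,\|\mathbf k^{(k)}\|.$$

Its total usage is $B=\sum_k|c_k|$. The training objective is cross-entropy with weight decay:

$$\mathcal L_n=\frac1{n-1}\sum_{i=2}^n\mathbb E[-\ln\alpha_{i,i-1}],\qquad \mathcal J=\mathcal L_n+\frac\eta2\big(\|\mathbf q\|^2+\|\mathbf k\|^2\big).$$

Let $\mathcal J^*$ be the infimum over all dimensions, frequencies $g_k\ge0$, queries and keys. A sequence of heads is *near-optimal* if $\mathcal J/\mathcal J^*\to1$. Put $\beta=1/2$ for the usual causal mask, and $\beta=1$ if tokens are also forbidden to attend to themselves. Let $c_*=\pi^2/(3\beta)$.

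**Theorem 5.1 (The optimal spectrum).** *Use real labels. Let $n\to\infty$ with $\eta>0$ and $\eta\ln^6n\to0$. Then $\mathcal J^*\sim2\sqrt{c_*\eta}$, and every near-optimal sequence has the following properties.*

1. *Its usage and loss satisfy $B\sim\sqrt{c_*/\eta}$ and $\mathcal L_n\sim c_*/B$.*
2. *Its profile satisfies $f(\lambda x)/B\to\beta e^{-x/2}$ in $L^1[0,R]$ for every $R$. With the usual mask, also $f(0)/B\to0$.*
3. *For every fixed $x>0$,*

$$\frac1B\sum_{k:\ g_k\le x/\lambda}|c_k|\ \longrightarrow\ \frac{2\beta}{\pi}\arctan(2x).$$

*If also $\lambda\eta^2\to\infty$, near-optimal heads exist with the standard schedule, for sufficiently large $\theta$ and $d$.*

The proof is in Appendix A.4. The theorem has three consequences.

First, the head learns to decay with distance, at the rate $n/(2L)$. Decay is not built into RoPE, but this objective selects it. The reason is that the head must separate the two nearest keys when their labels almost coincide. In units of $\lambda$, this happens at distance $x$ with density $e^{-x}$. The resulting loss is about $\frac{\pi^2}{12}\int e^{-x}/|f'(x)|\,dx$, which for a given total drop is smallest when $|f'|\propto e^{-x/2}$.

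Second, the very lowest frequencies are almost unused. Any band $[0,o(n/L)]$ receives a vanishing share. This includes all frequencies that turn a bounded number of times over the label range.

Third, with the usual mask the limit in part 3 rises only to $1/2$. *The other half of the usage lies at frequencies far above the token density.* It cuts a narrow notch at distance zero, which stops the token from attending to itself. When the diagonal is masked, this half disappears.

### 5.1 Testing on longer sequences

We now keep the head and $L$ fixed and evaluate on $N\ge n$ tokens. The first bound needs no optimality.

**Proposition 5.2.** *Consider a causal head whose logit is any function of the two tokens and their labels. For i.i.d. tokens, either label scheme, and $N\ge n\ge3$ (with $N\le L$ for integer labels),*

$$\mathcal L_N\le\frac{N(N-2)}{n(n-2)}\,\mathcal L_n.$$

No such bound holds for ordinary positions. The RoPE logit $A\cos(2\pi(i-j-1)/n)$ has $\mathcal L_n\to0$ as $A\to\infty$. Yet it ties the offsets $1$ and $n+1$, so its loss is at least $\ln2$ at every position beyond $n+1$.

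**Theorem 5.3 (The extrapolation law).** *Under the assumptions of Theorem 5.1, let $N\ge n$ and $N/n\to\kappa\in[1,\infty)$. Every near-optimal sequence satisfies*

$$\frac{\mathcal L_N}{\mathcal L_n}\longrightarrow\frac{\kappa^2}{2\kappa-1}.$$

Both proofs are in Appendix A.5.

> **Summary of the Section:** *With real labels and weak weight decay, an optimal positional previous-token head spends half its usage on an exponential decay and half on rejecting itself. Its loss grows about linearly with the extrapolation factor.*

## 6 Conclusion

The invariance proposed by Barbero et al. holds for shallow regular Transformers on i.i.d. stretches of text, and its scale is the square root of the distance. It comes with the loss of exact long-range addressing. In return, a first-layer previous-token head gains a length generalisation guarantee that ordinary positions do not provide.

On the two tasks solved here, the invariance does not favour the very lowest frequencies. Measuring a distance $r$ calls for frequencies near $n/(L\sqrt r)$. Finding the previous token calls for one band near $n/(2L)$ and an equally heavy band far above it. These predictions can be tested with the frequency plots that Barbero et al. introduced.

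## A Proofs

### A.1 Adding one random token

We first show that a regular Transformer barely notices one extra random token, provided that the other tokens keep their labels.

A *subcube* of $\{0,1\}^m$ fixes some bits and leaves the others free. A *$p$-restriction* independently keeps each free bit free with probability $p$, and otherwise fixes it uniformly. A $p$-restriction followed by a $q$-restriction is a $pq$-restriction. For a function $f$ into a normed space and a subcube $Q$, put

$$V(f;Q)=\sum_{k\text{ free in }Q}\ \max_{b\in Q}\|f(b)-f(b\oplus e_k)\|.$$

This bounds the diameter of $f(Q)$ and does not increase when $Q$ shrinks. Call $f$ *$(\ell,\varepsilon)$-simple* if some decision tree of depth at most $\ell$ has $V(f;Q)\le\varepsilon$ on every leaf $Q$. Below, $\ell\ge1$ and $s\ge2$ are integers, and any subcube may play the role of the cube.

**Lemma A.1.** *Take finitely many subcubes $\tau$, called terms, each fixing at most $\ell$ bits and carrying a weight $w_\tau>0$. Let $A(Q)$ be the total weight of the terms that meet $Q$, and $S(Q)$ that of the terms that contain $Q$. After a $\frac1{64\ell}$-restriction, with probability at least $1-2^{-s}$, there is a decision tree of depth less than $s$ whose leaves all satisfy $A(Q)\le2S(Q)$.*

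*Proof.* Let $p=1/(64\ell)$ and let $R$ be the restricted cube. We grow a random tree on $R$. At a subcube $Q$ with $A(Q)>2S(Q)$, choose a term that meets $Q$ without containing it, with probability

$$\frac{w_\tau}{A(Q)-S(Q)}\le\frac{2w_\tau}{A(Q)}.$$

Query in order the bits that this term fixes and that are free in $Q$. Then continue in each resulting subcube. The process ends, since $A=S$ at a single point. It suffices to show that the expected number of nodes at depth $s$ is at most $2^{-s}$.

Such a node is described by a transcript. This consists of $R$, the chosen terms $\tau_1,\dots,\tau_k$, the nonempty sets $I_1,\dots,I_k$ of bits queried for them, and the answers. Here $\sum_i|I_i|=s$, and $I_k$ may be cut short. Let $Q_i$ be the subcube at which $\tau_i$ was chosen.

Obtain $Q_i^*$ from $Q_i$ by fixing $I_j$ as $\tau_j$ prescribes, for every $j\ge i$. Then $\tau_i$ meets $Q_i^*$, and $A(Q_i^*)\le A(Q_i)$. The cube $R^*=Q_1^*$ satisfies $\Pr[R]=(2p/(1-p))^s\Pr[R^*]$. So the expected number of nodes is at most

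$$\Big(\frac{4p}{1-p}\Big)^s\sum_{\text{transcripts}}\Pr[R^*]\prod_{i=1}^k\frac{w_{\tau_i}}{A(Q_i^*)}.$$

For each query, record its index within the current term, its answer, and whether it ends the current set $I_i$. There are at most $(4\ell)^s$ records. Given $R^*$ and the record, the terms $\tau_1,\dots,\tau_{i-1}$ determine $Q_i^*$, and all $k$ terms determine the transcript. Summing the product over $\tau_k$, then over $\tau_{k-1}$, and so on, gives at most $1$. The expectation is therefore at most $(16\ell p/(1-p))^s\le2^{-s}$. ∎

**Lemma A.2.** *Let $f$ be $(\ell,\varepsilon)$-simple, with $\varepsilon>0$, and let $0<q\le1$. After a $\frac q{64\ell}$-restriction, $f$ is $(4s,3sq\varepsilon)$-simple with probability at least $1-2^{1-s}$.*

*Proof.* Apply Lemma A.1 with the leaves as terms of weight $1$. Each new leaf has $A\ge1$, hence $S>0$, so it lies inside an old leaf. There are at most $2^s$ new leaves.

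Now apply a $q$-restriction. Fix a leaf, let $v_k$ be the summands of $V$ on it, and put

$$X=\sum_{k\text{ still free}}\min\{1,\,v_k/(q\varepsilon)\}.$$

This is a sum of independent variables in $[0,1]$ with $\mathbb EX\le1$. Hence $\mathbb Ee^X\le e^{e-1}$ and $\Pr[X>3s]\le e^{2-3s}\le4^{-s}$. With probability at least $1-2^{-s}$, every leaf has $X\le3s$. In each leaf, query the at most $3s$ free bits with $v_k\ge q\varepsilon$. The remaining $v_k$ sum to at most $3sq\varepsilon$. ∎

Now fix $N$ labelled tokens, of which $m$ are optional. The output token is not optional. A vector $b\in\{0,1\}^m$ says which optional tokens are present. We also give states to absent tokens: they attend to themselves and to the present tokens allowed by the mask, and no other token attends to them. Every state is then a function on the whole cube, and the states of present tokens are the true ones.

**Lemma A.3.** *Suppose that all states entering a layer are $(\ell,1/K)$-simple. Fix a head and a token $i$. After a $\frac1{64(2\ell+1)}$-restriction, $o_i$ is $(s,200\ell)$-simple with probability at least $1-2^{-s}$.*

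*Proof.* For each key $j$ allowed by the mask, form terms by intersecting a leaf of the tree for $h_i$ with a leaf of the tree for $h_j$. If $j\ne i$ is optional, also require it to be present. Discard empty terms. Each term fixes at most $2\ell+1$ bits. For each $b$, every key that $i$ sees has exactly one term containing $b$.

On a term $\tau$ belonging to $j$, we have $V(a_{i,j};\tau)\le2$ and $V(h_j;\tau)\le1$. Put $w_\tau=\max_\tau e^{a_{i,j}}$ and $z_\tau=\mathbf 1_\tau e^{a_{i,j}}$. Then $o_i=Y/Z$, where $Z=\sum_\tau z_\tau$ and $Y=\sum_\tau z_\tau h_j$.

Flipping a bit fixed by $\tau$ changes $z_\tau$ and $z_\tau h_j$ by at most $w_\tau$. The other bits contribute at most $2w_\tau$ and $3w_\tau$ in total, respectively. So on any subcube $Q$,

$$V(Z;Q)\le(2\ell+3)A(Q),\qquad V(Y;Q)\le(2\ell+4)A(Q),\qquad \min_QZ\ge e^{-2}S(Q).$$

Since $\|o_i\|\le1$,

$$\|o_i(b)-o_i(b')\|\le\frac{\|Y(b)-Y(b')\|+|Z(b)-Z(b')|}{Z(b)}.$$

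On each leaf given by Lemma A.1, it follows that $V(o_i;Q)\le2e^2(4\ell+7)\le200\ell$. ∎

**Lemma A.4.** *Let $m=2t+1$ and $K\ge\max(2,\ln N)$. Let $b$ select a uniform set of $t$ optional tokens, and let $b'$ add one more uniformly. Then*

$$\mathbb E|y(b)-y(b')|\le\frac{\Lambda}{t+1},\qquad\Lambda=K^{C_0D},$$

*where $C_0$ is an absolute constant.*

*Proof.* The claim is trivial if $K^D>N$, so assume $K^D\le N$. Put $s=\lceil6\log_2N\rceil\le10K$. We maintain that all states are $(4s,1/K)$-simple. Initially they are constant.

Given this at one layer, apply the restriction of Lemma A.3 once, for all heads and tokens. Concatenate the trees for $h_i$ and for its at most $K$ head outputs. The next state is then $(4s+Ks,\varepsilon)$-simple with $\varepsilon=1+800K^2s$. Lemma A.2 with $q=1/(3sK\varepsilon)$ restores the invariant.

All these restrictions compose to a $p$-restriction with $p\ge K^{-O(D)}$. After it, $y$ is $(4s,1)$-simple, except with probability at most $DN(K+2)2^{-s}\le N^{-2}$.

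Let $T(b)=\sum_k|y(b)-y(b\oplus e_k)|$. Generate the restriction from a uniform $b$ and an independent set $I$ of free bits. If $y$ is $(4s,1)$-simple on the restriction, the part of $T(b)$ coming from $I$ is at most $8s+1$.

Now fix $b$ with $T(b)>20s/p$. That part has mean $pT(b)>20s$ and variance at most $2pT(b)$. By Chebyshev's inequality, it exceeds $10s$ with probability at least $1/2$. Hence $\Pr[T(b)>20s/p]\le2N^{-2}$ for uniform $b$.

A uniform $b$ has weight $t$ with probability at least $1/(m+1)\ge1/N$, and $T\le2N$ always. The mean of $T$ at weight $t$ is therefore at most $20s/p+4$. The added token is uniform among $t+1$ choices, which gives the claim. ∎

### A.2 How much distance survives randomisation?

We use standard facts about order statistics. In both schemes the $n+1$ spacings are exchangeable. Let $W$ be the difference between the labels of two tokens with $t$ tokens between them. Its mean is $(t+1)L/(n+1)$ for real labels and $(t+1)(L+1)/(n+1)$ for integer labels. Its variance is at most $(\mathbb EW)^2/(t+1)$. Hence

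$$t\le\mathbb E[W/\lambda]\le t+1,\qquad\operatorname{Var}(W/\lambda)\le t+1.\tag{1}$$

**Proof of Theorem 3.1.** Fix landmark labels $\mathbf p$ and a vector $\mathbf t$ of nonnegative integers. Put $t_j$ filler tokens into gap $j$, with independent uniform labels in the real case and a uniform subset of the available labels in the integer case. Let $G(\mathbf p,\mathbf t)$ be the expected output. The total length need not be $n$ in this definition. For the true $\mathbf t$, conditioning on the landmark labels gives $\mathbb Ey=\mathbb E\,G(P_u,\mathbf t)$.

We claim that, when both total lengths are at most $2n$ and $t_j<n$,

$$|G(\mathbf p,\mathbf t+e_j)-G(\mathbf p,\mathbf t)|\le\frac\Lambda{t_j+1}.\tag{2}$$

In the integer case we also require gap $j$ to contain at least $2t_j+1$ labels. To prove (2), fill the other gaps and draw $2t_j+1$ labelled filler tokens in gap $j$. Uniform subsets of sizes $t_j$ and $t_j+1$ have the two required laws. Conditionally on all the draws, Lemma A.4 applies with $N\le3n$.

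Let $W_j$ be the width of gap $j$. Define

$$\hat t_j=\lfloor W_j/\lambda\rfloor,\qquad\varphi(\mathbf p)=G(\mathbf p,\hat{\mathbf t}).$$

This function does not depend on $\mathbf t$. We have $\sum_j\hat t_j\le n$. In the integer case $\hat t_j\le W_j/4$, so these tokens fit into the $W_j-1$ available labels.

Move from $\mathbf t$ to $\hat{\mathbf t}$ one coordinate at a time. There are two cases.

- If $\hat t_j<2t_j/3$, the change is at most $2\le6|\hat t_j-t_j|/t_j$.
- If $\hat t_j\ge2t_j/3$, each unit step costs at most $3\Lambda/(2t_j)$ by (2). The integer condition holds because $\max(t_j,\hat t_j)\le3W_j/8$.

Thus

$$|G(\mathbf p,\mathbf t)-\varphi(\mathbf p)|\le6\Lambda\sum_j\frac{|\hat t_j-t_j|}{t_j}.$$

By (1), $\mathbb E|\hat t_j-t_j|\le\sqrt{t_j+1}+1\le3\sqrt{t_j}$. Taking expectations completes the proof. ∎

**Proof of Corollary 3.2.** We may assume $r\ge64$. Put $S=\lfloor r^{1/3}\rfloor$ and $\gamma_l=\mathbb E[yx_l]$. For $j\le l\le j+S$, at least $r/2$ bits lie on each side of $x_l$. Apply Theorem 3.1 with the middle landmark $+1$ and with the middle landmark $-1$, and take half the difference. This gives one function $\varphi$, bounded by $1$, such that

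$$|\gamma_l-\mathbb E\varphi(P',X_l)|\le K^{O(D)}r^{-1/2}.\tag{3}$$

Here $P'$ lists the labels of $u$ and $v$, and $X_l$ is the label of $x_l$.

Condition on $P'$. The order statistics $X_l$ and $X_{l+1}$ have a monotone likelihood ratio. Their total variation distance is therefore the largest difference of their distribution functions, which is

$$\max_a\Pr[\text{exactly $l$ of the $m$ labels are at most $a$}].$$

Write $\operatorname{bin}(m,q;l)$ for a binomial point probability. For real labels, the last display equals $\max_q\operatorname{bin}(m,q;l)$, which is $O(r^{-1/2})$ by Stirling's formula.

For integer labels, number the available labels $1,\dots,M$. By (1) and Chebyshev's inequality, $M\ge2m$ except with probability at most $8/m$. For $0<a<M$ and $q=a/M$, the probability in question is

$$\frac{\binom ml\binom{M-m}{a-l}}{\binom Ma}=\operatorname{bin}(m,q;l)\,\frac{\operatorname{bin}(M-m,q;a-l)}{\operatorname{bin}(M,q;a)}.$$

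The last numerator is $O(((M-m)q(1-q))^{-1/2})$ and the denominator is $\Omega((Mq(1-q))^{-1/2})$. Their ratio is $O(1)$ when $M\ge2m$.

In both schemes, then, the laws of $(P',X_l)$ and $(P',X_{l+1})$ are within total variation $O(r^{-1/2})$. With (3), this gives

$$|\gamma_l-\gamma_j|\le O(Sr^{-1/2})+K^{O(D)}r^{-1/2}.$$

Bessel's inequality gives $\sum_l\gamma_l^2\le1$. So some $l$ in this range has $|\gamma_l|\le(S+1)^{-1/2}\le r^{-1/6}$, and the result follows. ∎

**Proof of Proposition 3.3.** Use the maximum norm on states, and let $i_0$ be the index of $x_j$ in the input. Uniform causal attention to the BOS indicator returns $1/i$. Store $\zeta_i=1/i-1/i_0$, which is zero at $i_0$ and has magnitude at least $n^{-2}$ elsewhere.

In each of the next $\lceil2\ln n/\ln K\rceil$ layers, multiply $\zeta_i$ by $K$ and clip it to $[-1,1]$. Then $|\zeta_i|=1$ for all $i\ne i_0$. A last head gives key $i$ the logit $-K|\zeta_i|$. It puts weight at least $1-ne^{-K}\ge1-n^{-3}$ on $i_0$ and copies the bit. ∎

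### A.3 Are the lowest frequencies enough?

**Proof of Theorem 4.1.** Let $F(r)$ be the expected output when the needle is at distance $r$. The accuracy is $\frac12+\frac14(F(r)-F(r+s))$. Take BOS, the needle and the query as landmarks. For large $r$, both gaps contain at least $r/2$ tokens under both hypotheses.

*Part 1.* The ratio $(P_n-P_{n-r})/(P_n-P_1)$ has law $\mathrm{Beta}(r,n-1-r)$ and is independent of $(P_1,P_n)$. Under the other hypothesis the law is $\mathrm{Beta}(r+s,n-1-r-s)$. After subtracting $r/(n-1)$ and dividing by $\sigma/n$, these laws converge to $\mathcal N(0,1)$ and $\mathcal N(z,1)$.

Their likelihood ratio is monotone, so their total variation distance is the largest difference of their distribution functions. It therefore tends to $2\Phi(z/2)-1$. By Theorem 3.1,

$$|F(r)-F(r+s)|\le2\big(2\Phi(z/2)-1\big)+o(1).$$

*Part 2.* Let $W$ be the label distance from the needle to the query. Put $\tau=(r+s/2)L/(n+1)$ and $g=1/(\lambda\sigma\ln n)$. Give every other token the zero key. Choose the query and the needle's key so that the needle has logit

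$$-4\ln^3n\cdot\sin\big(g(W-\tau)\big).$$

Under the two hypotheses, $(W-\tau)/(\lambda\sigma)$ converges to $\mathcal N(\mp z/2,1)$. So with probability $1-o(1)$ we have $\ln^{-2}n\le g|W-\tau|\le1$, and the logit has magnitude at least $2\ln n$. The needle's attention coefficient $\alpha$ is then within $1/n$ of $\mathbf 1[W<\tau]$. The output $y=2\alpha-1$ has the stated accuracy.

*Part 3.* Move the needle's label by $\delta$, and rescale the filler labels affinely within the two gaps. The order is preserved and no label moves by more than $\delta$. At fixed states, each logit changes by at most $2K\omega\delta$.

Suppose that the states entering a layer change by at most $\varepsilon$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so the head outputs change by at most $\varepsilon+4K(\varepsilon+\omega\delta)$. The next states change by at most $6K^3(\varepsilon+\omega\delta)$. By induction, $G$ is $K^{O(D)}\omega$-Lipschitz in the needle's label.

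Use one sample of labels for both hypotheses. The needle's label moves by $P_{n-r}-P_{n-r-s}$, whose mean is at most $s\lambda$. Changing the two gap counts takes $2s$ unit steps, each costing at most $2\Lambda/r$ by (2). Hence

$$|F(r)-F(r+s)|\le K^{O(D)}s(\lambda\omega+1/r).\qquad∎$$

### A.4 Which frequencies does an optimal head use?

**Proof of Theorem 5.1.** Measure labels in units of $\lambda$. The range becomes $[0,n]$ and the frequencies become $\xi_k=\lambda g_k$. We keep the name $f$ for the rescaled profile.

The distances $r_1<\dots<r_{i-1}$ from token $i$ to the earlier tokens are distributed as the first $i-1$ of $n$ sorted uniform points. For $i\ge3$, the density of $(r_1,r_2)$ at $0<x<x'<n$ is

$$p_n(x')=(1-1/n)(1-x'/n)^{n-2}.$$

It is at most $e^{2-x'}$ and converges locally uniformly to $e^{-x'}$.

Each loss has the form $\ln(1+W)$, where $W$ is the weight of the other keys relative to the target. Changing all logits by at most $\varepsilon$ therefore changes the loss by a factor of at most $e^{2\varepsilon}$.

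**Step 1: a construction.** Put $B_0=\sqrt{c_*/\eta}$ and $A=\beta B_0$, so that $A/\ln^3n\to\infty$. Take

$$f(x)=Ae^{-x/2}-Ae^{-A^3x},$$

omitting the second term if the diagonal is masked. We bound the loss at any position.

The event $r_1\le A^{-5/2}$ has probability at most $A^{-5/2}$, and the loss is always at most $A+\ln n$. This event contributes $o(1/A)$. Outside it, the second term of $f$ is $o(1)$ at all earlier tokens. So we may use the logit $Ae^{-x/2}$ for those tokens and $0$ for the token itself.

Let $T=4\ln(nA)$. The event $Ae^{-r_1/2}\le T$ has probability at most $(T/A)^2$. The target has the largest logit, so the loss is at most $\ln n$. This event also contributes $o(1/A)$.

In the remaining case, use $\ln(1+\sum_jw_j)\le\sum_j\ln(1+w_j)$. The token itself and all keys beyond distance $r_1+2$ trail the target by at least $T/2$. Together they contribute at most $ne^{-T/2}\le A^{-2}$.

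Given $r_1=x$, the other keys have intensity at most $(n-1)/(n-x)$. The density of $r_1$ is $(1-x/n)^{n-1}$, and the product of these two quantities is $p_n(x)$. The nearby keys therefore contribute at most

$$\int_0^np_n(x)\int_0^2\ln\Big(1+\exp\big(-Ae^{-x/2}(1-e^{-v/2})\big)\Big)\,dv\,dx.$$

Substitute $w=Ae^{-x/2}(1-e^{-v/2})$, so that $dv=(2/A)e^{x/2}e^{v/2}\,dw$. The factor $e^{v/2}$ is at most $e$ and tends to $1$ for fixed $x$ and $w$. Since $\int_0^\infty\ln(1+e^{-w})\,dw=\pi^2/12$, dominated convergence gives

$$\mathcal L_n\le(1+o(1))\frac{\pi^2}{3A}=(1+o(1))\frac{c_*}{B_0}.$$

It remains to realise $f$ by a head. For $x\ge0$,

$$e^{-ax}=\frac2\pi\int_0^\infty\frac{a\cos(\xi x)}{a^2+\xi^2}\,d\xi.$$

So $f$ is a signed mixture of cosines with total mass at most $B_0$. Discarding the frequencies above $\Xi$ changes $f$ by $O(A^4/\Xi)$, which is $o(1)$ if $\Xi\eta^2\to\infty$. Moving the rest to a sufficiently fine finite grid changes $f$ by $o(1)$ on $[0,n]$. If $\lambda\eta^2\to\infty$, we may take $\Xi=\lambda$. The standard schedule then supplies such a grid once $\theta$, and then $d$, are large enough.

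Choosing $\|\mathbf q^{(k)}\|=\|\mathbf k^{(k)}\|$ makes the penalty at most $\eta B_0$. Hence $\mathcal J^*\le(2+o(1))\sqrt{c_*\eta}$.

**Step 2: a limiting profile.** Take any sequence with $\mathcal J=O(\sqrt\eta)$. We always have

$$\mathcal J\ge\mathcal L_n+\eta B\ge2\sqrt{\eta B\mathcal L_n}.\tag{4}$$

So $\mathcal L_n\to0$ and $B\mathcal L_n=O(1)$. Define a measure on $[0,\infty)$ by

$$\mathcal E_n(I)=B\iint_{0<x<x'<n,\ x'\in I}p_n(x')\ln\big(1+e^{f(x')-f(x)}\big)\,dx\,dx'.$$

Keeping only the two nearest earlier keys in the softmax gives

$$B\mathcal L_n\ge\frac{n-2}{n-1}\,\mathcal E_n([0,\infty)).\tag{5}$$

Since $|f|\le B$, we have $\mathcal E_n([0,\infty))\ge B\ln(1+e^{-2B})$. As $\mathcal L_n\to0$, this forces $B\to\infty$.

Write $U_n(x)=f(x)/B=\int e^{\mathrm i\xi x}\,dm_n(\xi)$, where

$$m_n=\frac1{2B}\sum_k\big(c_k\delta_{\xi_k}+\bar c_k\delta_{-\xi_k}\big),\qquad\nu_n=\frac1{2B}\sum_k|c_k|\big(\delta_{\xi_k}+\delta_{-\xi_k}\big).$$

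The measure $\nu_n$ is a symmetric probability measure, and $|m_n|\le\nu_n$. Pass to a subsequence on which $B\mathcal L_n$ converges, $U_n(0)\to U_*$, and $m_n\to m$ and $\nu_n\to\nu$ against continuous functions vanishing at infinity. Then $|m|\le\nu$ and $\nu(\mathbb R)\le1$.

Let $U(x)=\int e^{\mathrm i\xi x}\,dm(\xi)$, which is real and continuous. By the Riemann–Lebesgue lemma, $\int\phi\,U_n\to\int\phi\,U$ for every $\phi\in L^1$.

Since $\ln(1+e^w)\ge w_+$, inequality (5) gives, for every $R$,

$$\iint_{0<x<x'<R}\big(U_n(x')-U_n(x)\big)_+\,dx\,dx'\to0.\tag{6}$$

Averaging over pairs of disjoint intervals shows that $U$ is non-increasing on $[0,\infty)$.

The convergence also holds in $L^1[0,R]$. For $x\ge\varepsilon$, the value $U_n(x)$ is at most the average of $U_n$ over $[x-\varepsilon,x]$, plus an error that tends to zero in $L^1$ by (6). These averages converge boundedly to those of $U$. Letting $\varepsilon\to0$ gives $\int_0^R(U_n-U)_+\to0$. We already know that $\int_0^R(U_n-U)\to0$, so the claim follows.

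**Step 3: the cost of near ties.** We claim that, for $0\le a<b\le\infty$,

$$\liminf\mathcal E_n([a,b))\ge\frac{\pi^2}3\,\frac{(e^{-a/2}-e^{-b/2})^2}{U(a)-U(b)}.\tag{7}$$

A zero denominator is read as an infinite lower bound, so it cannot occur.

Let $\psi(w)=\ln(1+e^{-|w|})$, which is at most $\ln(1+e^w)$. It is convex on $(0,\infty)$, and integration by parts gives Pólya's representation

$$\psi(w)=\int_0^\infty\psi''(t)(t-|w|)_+\,dt,\qquad\int_0^\infty t^2\psi''(t)\,dt=\frac{\pi^2}6.$$

First take $b<\infty$. Let $I_n$ be the set of $x\in[a,b)$ with $U(b)-\varepsilon\le U_n(x)\le U(a)+\varepsilon$. Then $|I_n|\to b-a$, and $f(I_n)$ lies in an interval of length $H=B(U(a)-U(b)+2\varepsilon)$.

Let $M_t(w)$ be the measure of $\{x\in I_n:w\le f(x)<w+t\}$. This function of $w$ has integral $t|I_n|$ and is supported in an interval of length $H+t$. By Cauchy–Schwarz,

$$\iint_{I_n^2}\big(t-|f(x)-f(x')|\big)_+\,dx\,dx'=\int M_t(w)^2\,dw\ge\frac{t^2|I_n|^2}{H+t}.$$

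Integrate against $\psi''(t)$, and halve the result to impose $x<x'$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives

$$\liminf\mathcal E_n([a,b))\ge\frac{\pi^2}{12}\,\frac{e^{-b}(b-a)^2}{U(a)-U(b)}.$$

Apply this to each cell of a partition of $[a,b)$, and combine the cells using $\sum_l\frac{v_l^2}{d_l}\ge\frac{(\sum_lv_l)^2}{\sum_ld_l}$. Refining the partition gives (7), because $\int_a^be^{-x/2}dx=2(e^{-a/2}-e^{-b/2})$. The case $b=\infty$ follows by taking a limit.

With $\Delta=U(0)-U(\infty)$, inequalities (5) and (7) give

$$\lim B\mathcal L_n\ge\frac{\pi^2}{3\Delta}.\tag{8}$$

**Step 4: the cost of the drop.** By dominated convergence, $m(\{0\})=\lim_{R\to\infty}R^{-1}\int_0^RU=U(\infty)$. Thus $m(\mathbb R\setminus\{0\})=\Delta$, and

$$\nu(\mathbb R)\ge|U(\infty)|+\Delta.\tag{9}$$

This gives $\Delta\le1$, which is all we need when the diagonal is masked.

With the usual mask, we also have $\mathcal L_n\ge\mathbb E(f(0)-f(r_1))_+$. The density of $r_1$ tends to $e^{-x}$ locally uniformly, so $U_*\le U(x)$ for all $x>0$. Hence $U_*\le U(\infty)$.

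For continuous, compactly supported $\chi$ with values in $[0,1]$,

$$\Big|U_n(0)-\int\chi\,dm_n\Big|\le1-\int\chi\,d\nu_n.$$

Let $n\to\infty$ and then $\chi\uparrow1$. This gives

$$1-\nu(\mathbb R)\ge U(0)-U_*\ge\Delta.\tag{10}$$

Adding (9) and (10) gives $\Delta\le1/2$.

So $\Delta\le\beta$ in both cases, and (8) gives $\liminf B\mathcal L_n\ge c_*$. Together with (4) and Step 1, this proves $\mathcal J^*\sim2\sqrt{c_*\eta}$. It also shows that the heads of Step 1 are near-optimal.

**Step 5: the case of equality.** For a near-optimal sequence, (4) now forces $B\mathcal L_n\to c_*$ and $\mathcal L_n\sim\eta B$. This is part 1.

On any subsequence as in Step 2, (8) forces $\Delta=\beta$. Inequality (9), together with (10) for the usual mask, then gives $U(\infty)=0$ and $\nu(\mathbb R)=\beta$. For the usual mask it also gives $U_*=0$. Since $m(\mathbb R)=U(0)=\beta$ and $|m|\le\nu$, we have $m=\nu$.

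Fix $a>0$ and put $w=e^{-a/2}$. Applying (7) to $[0,a)$ and $[a,\infty)$ gives

$$\frac{(1-w)^2}{\beta-U(a)}+\frac{w^2}{U(a)}\le\frac1\beta.$$

By Cauchy–Schwarz the reverse inequality holds, with equality only if $U(a)=\beta w$. As $\nu$ is symmetric, $U(x)=\beta e^{-|x|/2}$. By uniqueness of Fourier transforms,

$$d\nu=\frac{\beta}{2\pi}\,\frac{d\xi}{\xi^2+1/4}.$$

This measure has no atoms, so $\nu_n([-x,x])\to\frac{2\beta}\pi\arctan(2x)$. All subsequences have the same limits, which proves parts 2 and 3. ∎

### A.5 Testing on longer sequences

Write $(n)_k=n(n-1)\cdots(n-k+1)$.

**Proof of Proposition 5.2.** Draw a labelled sequence of length $N$ and keep a uniform set of $n$ of its tokens. The result has the law of a labelled sequence of length $n$.

Let $\ln(1+W_i)$ be the loss at position $i$ of the long sequence. Tokens $i$ and $i-1$ are both kept with probability $(n)_2/(N)_2$. The loss of token $i$ in the short sequence is then $\ln(1+\vartheta W_i)$, where $\vartheta\in[0,1]$ is the retained share of the competing weight. The conditional mean of $\vartheta$ is at least $(n-2)/(N-2)$.

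By concavity, $\ln(1+\vartheta W_i)\ge\vartheta\ln(1+W_i)$. Summing over $i$ gives

$$(n-1)\mathcal L_n\ge\frac{(n)_3}{(N)_3}(N-1)\mathcal L_N,$$

which is the claim. ∎

**Proof of Theorem 5.3.** We keep the units and notation of Appendix A.4. Split the loss at position $i$ as

$$-\ln\alpha_{i,i-1}=\ln\Big(1+\frac{\alpha_{i,i-2}}{\alpha_{i,i-1}}\Big)-\ln(\alpha_{i,i-1}+\alpha_{i,i-2}),$$

with $\alpha_{2,0}=0$. Averaging gives $\mathcal L_n=\Pi_n+\mathcal R_n$, where both parts are nonnegative and $B\Pi_n=\frac{n-2}{n-1}\mathcal E_n([0,\infty))$.

With $U=\beta e^{-x/2}$, inequality (7) reads

$$\liminf\mathcal E_n([a,b))\ge c_*(e^{-a/2}-e^{-b/2}).$$

These lower bounds already account for the whole limit $c_*$ of $B\mathcal L_n$. Hence $B\mathcal R_n\to0$, and $\mathcal E_n$ converges weakly to $\frac{c_*}2e^{-x/2}\,dx$.

For $N$ tokens on the same range, the density of $(r_1,r_2)$ is $p_n(x')$ multiplied by

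$$\frac{(N)_2}{(n)_2}\,(1-x'/n)^{N-n}.$$

This factor is bounded and converges locally uniformly to $\kappa^2e^{-(\kappa-1)x'}$. Therefore

$$B\Pi_N\longrightarrow\frac{c_*\kappa^2}2\int_0^\infty e^{-(\kappa-1/2)x}\,dx=\frac{c_*\kappa^2}{2\kappa-1}.$$

The remainder at position $i$ also has the form $\ln(1+W_i)$, where $W_i$ is now the weight of the other keys relative to the two nearest earlier ones. Repeat the argument of Proposition 5.2, this time also requiring token $i-2$ to be kept when it exists. This gives

$$(n-1)\mathcal R_n\ge\frac{(n)_4}{(N)_4}(N-1)\mathcal R_N.$$

So $B\mathcal R_N\to0$. Dividing by $B\mathcal L_n\to c_*$ completes the proof. ∎

## B Limitations

Sections 3 and 4 assume i.i.d. filler and bounded Lipschitz constants. They do not cover masks defined by true token indices, or randomisation schemes that keep long runs of consecutive labels. The constants in $K^{CD}$ are large, so the results describe scaling and give no useful numerical bound for current models. Corollary 3.2 requires a fixed suffix. It does not rule out autoregressive copying by matching the text already written.

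Theorems 5.1 and 5.3 describe near-minimisers for one positional head of unrestricted dimension, with real labels. They do not describe the path of gradient descent, and heads that depend on content may have a different spectrum. This paper contains no experiments.
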